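\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xf}{\mathfrak{X}}
\newcommand{\Yf}{\mathfrak{Y}}
\newcommand{\Zf}{\mathfrak{Z}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator*{\essup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Subdifferentials of Arbitrary Local Convex Operators with Application to Risk-Averse Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
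\maketitle

\begin{abstract}
We consider convex operators that map Banach-valued decisions, measurable with respect to a $\sigma$-subalgebra, to an $\Lc_p$ space. We prove that every such operator with the local property is generated by a finite convex integrand. The integrand can be chosen so that, at every point, the subgradients of the operator are given by selectors of the pointwise subdifferentials. This removes the separability, continuity, and integrand assumptions from a theorem of Dentcheva and Ruszczy\'nski, and the remaining assumption of locality is necessary. The result covers stochastic integrals, which have no normal integrand. In this generality the values of the selectors may be discontinuous linear functionals. We find a necessary and sufficient condition, in terms of relative atoms and $p$-summing operators, under which their continuity along a prescribed space of directions is guaranteed. The results are applied to compositions with risk functionals.
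\end{abstract}

\section*{Introduction}

In risk-averse optimization, a decision is mapped to a random cost, and the cost is evaluated by a risk functional. Optimality conditions are most informative when the subgradients of this composition can be described scenario by scenario. For costs defined by integrands, such descriptions go back to \cite{Strassen,Rock,IoffeLevin}. They are treated in the monographs \cite{CV,Levin85}, and conditional expectations are considered in \cite{RW}. Our goal is to identify all convex operators for which a description of this kind exists.

We have in mind problems of the form
\[
\min_{x\in\mathcal{Y}}\ \varrho\big(F(x)\big),\qquad
\mathcal{Y}\subseteq\Xf=\Lc_{p'}(\Omega,\Gc,P;\Yf).
\]
Here $\Yf$ is a real Banach space, and the decisions are strongly measurable with respect to a $\sigma$-algebra $\Gc\subseteq\Fc$, which represents what the decision maker knows. The operator $F:\Xf\to\Lc_p=\Lc_p(\Omega,\Fc,P)$ is convex, and the risk functional $\varrho:\Lc_p\to\Rb$ is convex and nondecreasing. The operator is called \emph{local} if the cost on an event of $\Gc$ depends only on the decision on that event.

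Dentcheva and Ruszczy\'nski \cite[Thms.~2.1 and 3.1]{DR} describe $\partial F(x)$ under three assumptions: $\Yf$ is separable, $[F(x)](\omega)=f(x(\omega),\omega)$ for some convex integrand $f$, and $f(\cdot,\omega)$ is continuous. Their conclusion is that the subgradients are the operators
\[
[Sh](\omega)=\langle s(\omega),h(\omega)\rangle,\qquad s(\omega)\in\partial f(x(\omega),\omega).
\]
These assumptions exclude some basic local operators. Let $\Yf=L_2(0,1)$ and $p=p'=2$, let $W$ be a Brownian motion independent of $\Gc$, and consider the terminal loss and the largest cumulative loss of a position $x$:
\begin{equation}\label{ito}
F_1(x)=\int_0^1x_u\,dW_u,\qquad F_2(x)=\max_{0\le t\le1}\int_0^tx_u\,dW_u .
\end{equation}
Both operators are convex, local, and Lipschitz continuous. For an orthonormal sequence $\{e_n\}$, the variables $F_1(e_n)$ are independent and standard normal. Hence any integrand of $F_1$ is almost surely unbounded above and below on every neighborhood of $0$, and cannot be lower semicontinuous. Since $F_2\ge F_1$, no integrand of $F_2$ is continuous.

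Our main result, Theorem~\ref{t:main}, dispenses with all three assumptions. For every $\Yf$ and every $\Gc$, each local convex operator has a finite convex integrand for which the above description holds at all points. As \eqref{ito} indicates, one must then allow $s(\omega)$ to be a discontinuous linear functional. This does not happen under the assumptions of \cite{DR}. Nor does it happen for continuous operators when $\Gc=\Fc$, whatever the space $\Yf$. Theorem~\ref{t:summing} determines the spaces of directions along which continuity is guaranteed in general.

Several earlier lines of work are close to ours. For $\Gc=\Fc$, the representation of local operators by integrands in separable settings was studied by Buttazzo and Dal Maso \cite{BDM} and by Ponosov. The latter work is recalled in \cite{Ponosov}, where it is noted that the Carath\'eodory representation does not extend to all classes of admissible decisions. The use of liftings to represent linear operators and subgradients without separability is due to A.~and C.~Ionescu Tulcea \cite{IT} and to Levin \cite{Levin75}; recent results on normed modules and local linear operators are in \cite{DLP,DIKO}. Subdifferentials of integral functionals on nonseparable spaces are calculated in \cite{GPV,Ruf} for a given integrand with suitable regularity. Thus, when $\Gc=\Fc$, our argument stays near established methods.

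The main difficulty arises when $\Gc\ne\Fc$. Then no pathwise Lipschitz estimate is available, and a random decision cannot be substituted into the integrand by approximation. We resolve this by constructing a lifting compatible with the conditional expectation. Our continuity criterion extends to convex operators the connection between decomposable linear operators and $p$-summing operators found by Schwartz and Kwapie\'n \cite{Kwapien}.

Sections~\ref{s:local} and \ref{s:lifting} develop the tools, and Section~\ref{s:main} contains the main theorem. Sections~\ref{s:continuous} and \ref{s:summing} deal with continuity, and Section~\ref{s:risk} with risk functionals.

Throughout, $(\Omega,\Fc,P)$ is complete and $\Gc$ contains all null sets, which does not change the function spaces. Unless restricted, $p,p'\in[1,\infty]$ are arbitrary. Relations between random variables hold almost surely, and each $y\in\Yf$ is identified with a constant element of $\Xf$.

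\section{Local Convex Operators}\label{s:local}

Convexity of $F:\Xf\to\Lc_p$ refers to the almost sure order. Following \cite{Valadier}, the subdifferential $\partial F(x)$ is the set of continuous linear operators $S:\Xf\to\Lc_p$ such that
\begin{equation}\label{subgradient}
Sh\le F(x+h)-F(x),\qquad h\in\Xf.
\end{equation}

\begin{definition}
An operator $F:\Xf\to\Lc_p$ is \emph{local} if $\1_BF(x)=\1_BF(x')$ whenever $B\in\Gc$ and $\1_Bx=\1_Bx'$.
\end{definition}

If $\Gc$ is trivial, then $\Xf=\Yf$ and every operator is local. The next observation is made in \cite[Lem.~2.1]{DR} for integrand operators.

\begin{lemma}\label{l:local}
If $F$ is local, then so is every $S\in\partial F(x)$.
\end{lemma}
\begin{proof}
If $h=0$ on $B\in\Gc$, then \eqref{subgradient}, applied to $h$ and $-h$, gives $Sh=0$ on $B$.
\end{proof}

Denote by $\Omega_0\in\Gc$ the atomless part of $(\Omega,\Gc,P)$. Up to a null set, its complement is an at most countable union of atoms of $\Gc$. For $R\in\Nb$ define
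\[
M_R=\essup\big\{\Eb\big[|F(x)|\,\big|\,\Gc\big]:\ x\in\Xf,\ \|x(\cdot)\|\le R\big\}.
\]
On $\Omega_0$, a conditional Lipschitz estimate holds without any continuity assumption. The first half of the proof is a pasting argument familiar from the theory of superposition operators \cite{AZ}.

\begin{lemma}\label{l:Lipschitz}
Suppose $F$ is convex and local. Then $M_R<\infty$ a.s.\ on $\Omega_0$, and for all $x,x'\in\Xf$
\[
\Eb\big[|F(x)-F(x')|\,\big|\,\Gc\big]\le4M_{R+1}\,\|x(\cdot)-x'(\cdot)\|
\]
a.s.\ on $\Omega_0\cap\{\|x(\cdot)\|\le R,\ \|x'(\cdot)\|\le R\}$.
\end{lemma}
\begin{proof}
By locality, the family defining $M_R$ is closed under finite maxima, so $M_R$ is the limit of an increasing sequence of its members. Suppose $\Omega_0\cap\{M_R=\infty\}$ has positive probability. Split it into disjoint events $B_n\in\Gc$, $n\in\Nb$, of positive probability. By monotone convergence, we find $x_n\in\Xf$ with $\|x_n(\cdot)\|\le R$ and $\Eb[\1_{B_n}|F(x_n)|]\ge1$. The function $x=\sum_n\1_{B_n}x_n$ belongs to $\Xf$, and $F(x)=F(x_n)$ on $B_n$. Hence $F(x)$ is not integrable, a contradiction.

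Fix a rational $t>0$, and let $B\in\Gc$ be the event on which $\|x\|\le R$, $\|x'\|\le R$, and $\|x-x'\|\le t$. To estimate $F(x)-F(x')$ on $B$, we may replace $x,x'$ by $\1_Bx,\1_Bx'$. Then $u=x+(x-x')/t$ satisfies $\|u(\cdot)\|\le R+1$, and $x=\frac{t}{1+t}u+\frac1{1+t}x'$. Convexity yields
\[
F(x)-F(x')\le\tfrac{t}{1+t}\big(F(u)-F(x')\big)\le t\big(|F(u)|+|F(x')|\big).
\]
Interchanging $x$ and $x'$ and adding the two bounds, we get $\Eb[|F(x)-F(x')|\,|\,\Gc]\le4tM_{R+1}$ on $B$. As $t$ ranges over the positive rationals, the assertion follows.
\end{proof}

\section{A Lifting Compatible with Partial Information}\label{s:lifting}

It is convenient to describe liftings by ultrafilters. Let $\Hc$ be a $\sigma$-algebra with $\Gc\subseteq\Hc\subseteq\Fc$.

\begin{definition}\label{d:lifting}
A \emph{lifting} of $\Hc$ is a family $\{\Uc_\omega\}_{\omega\in\Omega}$ of ultrafilters of the Boolean algebra $\Hc$ such that
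\begin{itemize}
\item[\textup{(i)}] every $\Uc_\omega$ contains all events of probability one;
\item[\textup{(ii)}] for every $A\in\Hc$, we have $A\in\Uc_\omega$ for almost all $\omega\in A$.
\end{itemize}
\end{definition}

By the von Neumann--Maharam theorem, every complete probability space has a lifting; see \cite{Maharam} or \cite[341K]{Fremlin}. If a family of proper filters satisfies (i) and (ii), then any family of ultrafilters extending them is a lifting.

A real $\Hc$-measurable random variable $V$ has a limit along each $\Uc_\omega$:
\[
\lim_{\Uc_\omega}V=\sup\big\{t\in\Rb:\{V>t\}\in\Uc_\omega\big\}\in[-\infty,+\infty].
\]
Applying (ii) to $\{V>t\}$ and $\{V\le t\}$ for rational $t$, we see that this limit equals $V(\omega)$ for almost all $\omega$. The usual rules for limits of linear combinations and finite maxima hold at \emph{every} $\omega$. In view of (i), an inequality that holds almost surely on an event of $\Uc_\omega$ is preserved in the limit.

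We need a lifting with one more property. We obtain it from the standard induction used to prove the lifting theorem (see \cite{IT} and \cite[\S341]{Fremlin}), carrying an additional condition through all steps. For liftings adapted to product structures, compare \cite[\S346]{Fremlin}.

\begin{lemma}\label{l:lifting}
There is a lifting $\{\Uc_\omega\}$ of $\Fc$ such that, for every $\omega\in\Omega$ and every $V\in\Lc_1$,
\begin{equation}\label{compatible}
\lim_{\Uc_\omega}\Eb\big[|V|\,\big|\,\Gc\big]=0\quad\Longrightarrow\quad\lim_{\Uc_\omega}V=0 .
\end{equation}
\end{lemma}
\begin{proof}
Take a lifting $\{\Vc_\omega\}$ of $\Gc$ and define $P_\omega(A)=\lim_{\Vc_\omega}P[A|\Gc]$ for $A\in\Fc$. Each $P_\omega$ is a finitely additive probability that vanishes on null sets. Call a pair $(\Hc,\{\Uc_\omega\})$, consisting of an intermediate $\sigma$-algebra and a lifting of it, \emph{admissible} if for all $\omega$
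\[
A\in\Hc,\quad P_\omega(A)=1\quad\Longrightarrow\quad A\in\Uc_\omega .
\]
The pair $(\Gc,\{\Vc_\omega\})$ is admissible, and $\Vc_\omega\subseteq\Uc_\omega$ for every admissible pair. We order the pairs by inclusion of the $\sigma$-algebras and of all the ultrafilters.

With an admissible pair we associate the finitely additive probabilities $m_\omega(A)=\lim_{\Uc_\omega}P[A|\Hc]$, $A\in\Fc$. We claim that
\begin{equation}\label{m}
m_\omega(A)=1\quad\text{whenever }A\in\Uc_\omega\text{ or }P_\omega(A)=1.
\end{equation}
The first case is clear. In the second case, let $D=\{P[A^c|\Hc]>\varepsilon\}$ with $\varepsilon>0$. Markov's inequality gives $P[D|\Gc]\le P[A^c|\Gc]/\varepsilon$, so $P_\omega(D)=0$. By admissibility $D^c\in\Uc_\omega$, and thus $m_\omega(A^c)\le\varepsilon$. This proves \eqref{m}.

Consider a nonempty chain of admissible pairs. If each of its countable subfamilies has an upper bound in the chain, then the unions of the $\sigma$-algebras and of the ultrafilters form an admissible upper bound. Otherwise, the chain has an increasing cofinal sequence, with $\sigma$-algebras $\Hc_n$ and associated probabilities $m^n_\omega$. On $\Hc_\infty=\sigma(\bigcup_n\Hc_n)$ define the proper filters
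\[
\Phi_\omega=\big\{A\in\Hc_\infty:\ \lim_{n\to\infty}m^n_\omega(A)=1\big\}.
\]
By \eqref{m}, $\Phi_\omega$ contains all the ultrafilters of the chain at $\omega$, and all $A\in\Hc_\infty$ with $P_\omega(A)=1$. For $A\in\Hc_\infty$, the martingale convergence theorem gives $m^n_\omega(A)=P[A|\Hc_n](\omega)\to\1_A(\omega)$ for almost all $\omega$. Hence (i) and (ii) hold, and extending the filters to ultrafilters produces an admissible upper bound.

By Zorn's lemma, there is a maximal admissible pair $(\Hc,\{\Uc_\omega\})$. Let $C\in\Fc$ and $\Hc'=\sigma(\Hc\cup\{C\})$. Denote by $C_\omega$ the one of the sets $C$, $C^c$ that contains $\omega$, provided that its $m_\omega$-measure is positive, and set $C_\omega=\Omega$ otherwise. The latter case occurs only on a null set, because $P[C|\Hc]>0$ a.s.\ on $C$, and likewise for $C^c$. Consider the proper filters
\[
\Phi_\omega=\big\{A\in\Hc':\ m_\omega(C_\omega\setminus A)=0\big\}.
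\]
They contain $C_\omega$ and, by \eqref{m}, all members of $\Uc_\omega$ and all $A\in\Hc'$ with $P_\omega(A)=1$. Every $A\in\Hc'$ has the form $(A_1\cap C)\cup(A_2\cap C^c)$ with $A_1,A_2\in\Hc$. For almost all $\omega\in A_1\cap C$, both $A_1$ and $C$ belong to $\Phi_\omega$, and so does $A$. The same argument applies on $A_2\cap C^c$. Extending these filters gives an admissible pair on $\Hc'$. By maximality $C\in\Hc$, and therefore $\Hc=\Fc$.

Finally, the premise of \eqref{compatible} and Markov's inequality imply that $P_\omega\{|V|\le\varepsilon\}=1$ for all $\varepsilon>0$. These events thus belong to $\Uc_\omega$, which proves \eqref{compatible}.
\end{proof}

From now on we fix this lifting and write $\Lambda_\omega V=\lim_{\Uc_\omega}V$. With an operator $F$ we associate the function
\begin{equation}\label{ftilde}
\tilde f(y,\omega)=\Lambda_\omega F(y)\in[-\infty,+\infty],\qquad y\in\Yf,\ \omega\in\Omega.
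\end{equation}
It involves only constant decisions and need not be continuous in $y$. Nevertheless, every $\Gc$-measurable decision can be substituted into it.

\begin{lemma}\label{l:substitution}
Suppose $F$ is convex and local. Then for every $x\in\Xf$
\[
\tilde f(x(\omega),\omega)=[F(x)](\omega)\quad\text{for almost all }\omega.
\]
\end{lemma}
\begin{proof}
On an atom of $\Gc$, the function $x$ is a.s.\ equal to a constant $y$. There $\tilde f(y,\cdot)=F(y)=F(x)$ a.s., by locality.

To treat $\Omega_0$, choose a representative of $x$ with separable range, and a sequence $\{y_k\}$ dense in that range. Consider the countably many events
\[
B(k,t,R,n)=\Omega_0\cap\big\{\|x(\cdot)-y_k\|\le t,\ \|x(\cdot)\|\le R,\ M_{R+1}\le n\big\},
\]
where $k,R,n\in\Nb$ and $t>0$ is rational. Almost every $\omega\in\Omega_0$ has the following properties: each of these events that contains $\omega$ belongs to $\Uc_\omega$; all $M_R(\omega)$ are finite; and $\Lambda_\omega F(x)=[F(x)](\omega)\in\Rb$.

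Fix such an $\omega$ and regard $y=x(\omega)$ as a constant decision. Choose $R\ge\|y\|$ and $n\ge M_{R+1}(\omega)$. Given a rational $t>0$, choose $k$ with $\|y-y_k\|\le t$. Then $B(k,t,R,n)\in\Uc_\omega$, and on this event $\|x(\cdot)-y\|\le2t$. Lemma~\ref{l:Lipschitz} gives
\[
\Lambda_\omega\,\Eb\big[|F(x)-F(y)|\,\big|\,\Gc\big]\le8nt .
\]
Since $t$ is arbitrary, the left-hand side is zero. By \eqref{compatible}, $\Lambda_\omega(F(x)-F(y))=0$. Hence $\tilde f(y,\omega)=\Lambda_\omega F(x)=[F(x)](\omega)$.
\end{proof}

\section{The Subdifferential of a Local Convex Operator}\label{s:main}

By a \emph{convex integrand} we mean a function $f:\Yf\times\Omega\to\Rb$ that is convex in the first argument and measurable in the second. We call it \emph{continuous} if $f(\cdot,\omega)$ is continuous for almost all $\omega$. It \emph{generates} $F$ if $F(x)=f(x(\cdot),\cdot)$ a.s.\ for every $x\in\Xf$.

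Let $\Yf^{\#}$ be the space of all linear functionals on $\Yf$, and set
\[
\partial f(y,\omega)=\big\{\ell\in\Yf^{\#}:\ \langle\ell,y'-y\rangle\le f(y',\omega)-f(y,\omega)\ \text{ for all }y'\in\Yf\big\}.
\]
A \emph{measurable selector} of $\partial f(x(\cdot),\cdot)$ is a function $s:\Omega\to\Yf^{\#}$ such that $s(\omega)\in\partial f(x(\omega),\omega)$ for almost all $\omega$, and $\langle s(\cdot),h(\cdot)\rangle$ is $\Fc$-measurable for every $h\in\Xf$. Thus the subgradient inequality is required for all $y'$ outside a single null set. For a continuous integrand, $\partial f$ is the usual subdifferential in $\Yf^*$, and the measurability condition is weak$^*$ measurability.

\begin{theorem}\label{t:main}
Suppose $\Yf$ is a Banach space, $p,p'\in[1,\infty]$, and $F:\Lc_{p'}(\Omega,\Gc,P;\Yf)\to\Lc_p(\Omega,\Fc,P)$ is convex and local. Then there is a convex integrand $f$ with the following properties.
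\begin{itemize}
\item[\textup{(a)}] The integrand $f$ generates $F$.
\item[\textup{(b)}] For every $x\in\Xf$, a continuous linear operator $S:\Xf\to\Lc_p$ belongs to $\partial F(x)$ if and only if there is a measurable selector $s$ of $\partial f(x(\cdot),\cdot)$ such that, for every $h\in\Xf$,
\begin{equation}\label{representation}
[Sh](\cdot)=\langle s(\cdot),h(\cdot)\rangle\quad\text{a.s.}
\end{equation}
\item[\textup{(c)}] If $F$ is continuous at $x$, then every measurable selector of $\partial f(x(\cdot),\cdot)$ defines an element of $\partial F(x)$ by \eqref{representation}.
\end{itemize}
Conversely, a convex operator is local if it is generated by an integrand, or if at every point it has a subgradient of the form \eqref{representation} with some $s:\Omega\to\Yf^{\#}$.
\end{theorem}
\begin{proof}
We first turn \eqref{ftilde} into a finite function. Suppose $\tilde f(0,\omega)$ is finite, as it is for almost all $\omega$. The set $D_\omega=\{y:\tilde f(y,\omega)<+\infty\}$ contains $0$. It is convex, because
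\[
F(\alpha y+(1-\alpha)y')\le\max\{F(y),F(y')\},\qquad\alpha\in[0,1].
\]
Consequently,
\[
\Yf_\omega=\{y\in\Yf:\ ky\in D_\omega\text{ for all integers }k\}
\]
is the largest linear subspace contained in $D_\omega$. The inequality $F(y)\ge2F(0)-F(-y)$ shows that $\tilde f(\cdot,\omega)$ is finite on $\Yf_\omega$. Applying $\Lambda_\omega$ to the convexity inequality for $F$, we see that it is convex there. Choose an algebraic linear projection $\Pi_\omega$ of $\Yf$ onto $\Yf_\omega$, and define
\begin{equation}\label{f}
f(y,\omega)=\tilde f(\Pi_\omega y,\omega).
\end{equation}
On the remaining null set, put $\Yf_\omega=\{0\}$ and $f(\cdot,\omega)=0$. Every $f(\cdot,\omega)$ is finite and convex.

Lemma~\ref{l:substitution}, applied to the integer multiples of a given $h\in\Xf$, shows that
\begin{equation}\label{inside}
h(\omega)\in\Yf_\omega\quad\text{for almost all }\omega .
\end{equation}
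Thus $f(h(\cdot),\cdot)=\tilde f(h(\cdot),\cdot)=F(h)$ a.s. In particular, $f(y,\cdot)$ is measurable for each $y$, and (a) holds.

Now let $S\in\partial F(x)$, and put $\sigma(y,\omega)=\Lambda_\omega(Sy)$. By Lemma~\ref{l:local}, $S$ is itself a local convex operator. Lemma~\ref{l:substitution} therefore gives, for every $h\in\Xf$,
\begin{equation}\label{sigma}
\sigma(h(\omega),\omega)=[Sh](\omega)\quad\text{for almost all }\omega .
\end{equation}
Outside a null set depending only on $x$ and $S$, the number $\tilde f(0,\omega)$ is finite, $x(\omega)\in\Yf_\omega$, and
\[
\Lambda_\omega F(x)=\tilde f(x(\omega),\omega)\in\Rb,\qquad
\Lambda_\omega(Sx)=\sigma(x(\omega),\omega)\in\Rb .
\]
Fix such an $\omega$. For each $y\in\Yf$, inequality \eqref{subgradient} yields $Sy\le Sx+F(y)-F(x)$ a.s. Its exceptional set depends on $y$, but it does not affect $\Lambda_\omega$. Hence
\begin{equation}\label{pointwise}
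\sigma(y,\omega)-\sigma(x(\omega),\omega)\le\tilde f(y,\omega)-\tilde f(x(\omega),\omega)\quad\text{for all }y\in\Yf_\omega .
\end{equation}
Since $\sigma(-y,\omega)=-\sigma(y,\omega)$, it follows that $\sigma(\cdot,\omega)$ is finite on $\Yf_\omega$, and hence linear there. Define
\[
\langle s(\omega),y\rangle=\sigma(\Pi_\omega y,\omega),\qquad y\in\Yf,
\]
and set $s=0$ on the excluded null set. Inequality \eqref{pointwise} at the points $\Pi_\omega y$ says that $s(\omega)\in\partial f(x(\omega),\omega)$. Formula \eqref{representation} follows from \eqref{inside} and \eqref{sigma}.

In the other direction, let $s$ be any measurable selector. By (a),
\[
F(x)-F(x-h)\le\langle s(\cdot),h(\cdot)\rangle\le F(x+h)-F(x),\qquad h\in\Xf .
\]
Thus \eqref{representation} defines a linear operator into $\Lc_p$ satisfying \eqref{subgradient}. The same bounds show that it is continuous if $F$ is continuous at $x$. This completes the proof of (b) and (c).

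An operator generated by an integrand is clearly local. Finally, suppose $x=x'$ on $B\in\Gc$. A subgradient $S$ at $x$ of the form \eqref{representation} gives $0=S(x'-x)\le F(x')-F(x)$ on $B$. Such a subgradient at $x'$ gives the reverse inequality.
\end{proof}

We call \eqref{f} the \emph{lifted integrand} of $F$. One integrand serves for all points and all subgradients. Its construction uses the axiom of choice, and it need not be jointly measurable. We do not assert (b) for every integrand that generates $F$. The next section shows, however, that the lifted integrand is the given one in the setting of \cite{DR}.

\section{The Case of Continuous Integrands}\label{s:continuous}

We begin with a test for continuity along a space of directions.

\begin{lemma}\label{l:test}
Suppose $F$ is convex and local, $\Zf$ is a separable Banach space, and $J:\Zf\to\Yf$ is linear and continuous. Suppose there are events $A_m\in\Fc$, $m\in\Nb$, whose union has probability one, such that
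\[
F(Jz)\le F(0)+1\quad\text{a.s.\ on }A_m,\quad\text{for each $z$ with }\|z\|<1/m .
\]
Then, for almost all $\omega$, we have $J\Zf\subseteq\Yf_\omega$, and the functions $z\mapsto f(y+Jz,\omega)$, $y\in\Yf$, are all continuous. Here $f$ is the lifted integrand.
\end{lemma}
\begin{proof}
Let $\{z_k\}$ be dense in $\Zf$. For almost all $\omega$, some $A_m$ belongs to $\Uc_\omega$, and the numbers $\tilde f(0,\omega)$ and $\tilde f(Jz_k,\omega)$ are finite. For such $\omega$ and $m$,
\[
\tilde f(Jz,\omega)\le\tilde f(0,\omega)+1\quad\text{whenever }\|z\|<1/m .
\]
Every $z\in\Zf$ is the midpoint of some $z_k$ and a point of norm less than $1/m$. Hence $J\Zf\subseteq D_\omega$, and so $J\Zf\subseteq\Yf_\omega$. Therefore $f(J\cdot,\omega)=\tilde f(J\cdot,\omega)$. The inequality
\[
f(y+Jz,\omega)\le\tfrac12f(2y,\omega)+\tfrac12f(2Jz,\omega)
\]
shows that the finite convex function $z\mapsto f(y+Jz,\omega)$ is bounded above near $0$. It is thus continuous.
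\end{proof}

We also use the following notion from \cite[\S331]{Fremlin}.

\begin{definition}
An event $A\in\Fc$ of positive probability is a \emph{relative atom} if every event contained in $A$ has the form $A\cap B$ with $B\in\Gc$. We say that $\Fc$ is \emph{atomic over} $\Gc$ if, up to a null set, $\Omega$ is an at most countable disjoint union of relative atoms.
\end{definition}

This condition holds, in particular, when $\Gc=\Fc$.

\begin{theorem}\label{t:continuous}
Suppose $F$ is convex and local, and one of the following conditions holds:
\begin{itemize}
\item[\textup{(a)}] $\Yf$ is separable and $F$ is generated by a continuous convex integrand $f_0$;
\item[\textup{(b)}] $\Fc$ is atomic over $\Gc$, and either $F$ is continuous or $\Gc$ has no atoms.
\end{itemize}
Then the lifted integrand $f$ is continuous, and the selectors in Theorem~\ref{t:main} take values in $\Yf^*$ almost surely. In case \textup{(a)}, $f(\cdot,\omega)=f_0(\cdot,\omega)$ for almost all $\omega$.

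If, in addition, $\Gc=\Fc$, $p\le p'$, and $1/p'+1/r=1/p$, then the selector representing $S\in\partial F(x)$ can be chosen so that $\|s(\cdot)\|$ belongs to $\Lc_r$ and has norm $\|S\|$.
\end{theorem}
\begin{proof}
In case (a), apply Lemma~\ref{l:test} with the identity operator and
\[
A_m=\big\{\omega:\ f_0(y,\omega)\le f_0(0,\omega)+1\text{ whenever }\|y\|<1/m\big\}.
\]
These sets are measurable by separability. We obtain that $f$ is continuous and $\Yf_\omega=\Yf$ a.s. The two integrands agree a.s.\ on a countable dense set, and hence on $\Yf$.

In case (b), let $\{A_i\}$ be a partition into relative atoms, and put $a=\sum_i\1_{A_i}P[A_i|\Gc]$. Then $a>0$ a.s. A random variable $V\ge0$ agrees on $A_i$ with a $\Gc$-measurable $V_i\ge0$, and $\Eb[V|\Gc]\ge V_iP[A_i|\Gc]$. Thus $V\le\Eb[V|\Gc]/a$. In particular,
\[
|F(y)|\le M_R/a\quad\text{for }\|y\|\le R .
\]
By Lemma~\ref{l:Lipschitz}, for almost all $\omega\in\Omega_0$ and every $R\in\Nb$, one of the events $\Omega_0\cap\{M_R/a\le n\}$, $n\in\Nb$, belongs to $\Uc_\omega$. Then $\tilde f(\cdot,\omega)$ is bounded on bounded sets. Hence $\Yf_\omega=\Yf$, and $f(\cdot,\omega)$ is continuous.

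Up to a null set, $\Omega\setminus\Omega_0$ is the union of at most countably many events $D=A_i\cap B$ of positive probability, where $B$ is an atom of $\Gc$. Each $D$ is an atom of $\Fc$. For almost all $\omega\in D$ we have $D\in\Uc_\omega$, and so $\tilde f(y,\omega)=\Eb[\1_DF(y)]/P(D)$ for all $y$. This function is finite and continuous when $F$ is continuous. Again $\Yf_\omega=\Yf$.

In both cases, the selector constructed in the proof of Theorem~\ref{t:main} satisfies, for almost all $\omega$,
\begin{equation}\label{lifted-s}
\langle s(\omega),y\rangle=\Lambda_\omega(Sy)\quad\text{for all }y\in\Yf .
\end{equation}
Suppose $\Gc=\Fc$, and write $\gamma=\essup_{\|y\|\le1}|Sy|=\sup_k|Sy_k|$, where $\|y_k\|\le1$. By locality, there are simple functions $u_n$ with values in $\{y_1,\dots,y_n\}$ such that $|Su_n|=\max_{k\le n}|Sy_k|$. For a scalar function $b\in\Lc_{p'}$, formula \eqref{representation} gives
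\[
\|b\,Su_n\|_p=\|S(bu_n)\|_p\le\|S\|\,\|b\|_{p'} .
\]
The converse of H\"older's inequality and monotone convergence yield $\|\gamma\|_r\le\|S\|$. By \eqref{lifted-s}, for almost all $\omega$,
\[
\gamma(\omega)=\sup_k|\langle s(\omega),y_k\rangle|\le\|s(\omega)\|\le\Lambda_\omega\gamma=\gamma(\omega).
\]
Thus $\|s(\cdot)\|=\gamma$ a.s., and H\"older's inequality gives $\|S\|\le\|\gamma\|_r$.
\end{proof}

Case (a) recovers the representations in \cite[Thms.~2.1 and 3.1]{DR}. Case (b) extends the first of them to all continuous local convex operators and all Banach spaces, with selectors in $\Yf^*$.

Two points in those statements require care. First, the space $\Lc_r(\Omega,\Fc,P;\Yf^*)$ must be understood in the weak$^*$ sense. For $\Yf=C[0,1]$, the Lebesgue interval $\Omega=[0,1]$, and $f(y,\omega)=y(\omega)$, the only selector is the point mass $s(\omega)=\delta_\omega$, which is not strongly measurable. The distinction disappears when $\Yf^*$ is separable. Second, the $\Lc_r$ bound may fail when $\Gc\ne\Fc$. To see this, take a trivial $\Gc$, $\Yf=\Rb$, $p=p'<\infty$, and $f(y,\omega)=\xi(\omega)y$ with $\xi\in\Lc_p\setminus\Lc_\infty$.

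\section{Continuity under Partial Information}\label{s:summing}

In the rest of the paper, $p\in[1,\infty)$ and $p'\in[p,\infty]$. For operators such as \eqref{ito}, continuity can hold only along a smaller space of directions, described by a continuous linear map $J:\Zf\to\Yf$. Recall from \cite{DJT} that its adjoint $J^*$ is \emph{$p$-summing} if, for some constant $\kappa$ and all finite families $\{y_i^*\}\subset\Yf^*$,
\[
\sum_i\|J^*y_i^*\|^p\le\kappa^p\sup_{\|y\|\le1}\sum_i|\langle y_i^*,y\rangle|^p .
\]
The least such $\kappa$ is denoted by $\pi_p(J^*)$.

The next inequality is classical when $N$ is the absolute value of a linear operator; see \cite{Kwapien,DJT}. We reduce the general case to that one by pasting subgradients, as in \cite[Lem.~1.1]{DR}.

\begin{lemma}\label{l:maximal}
Suppose $N:\Yf\to\Lc_p$ is subadditive, $N(ty)=|t|N(y)$, and $\|N(y)\|_p\le c\|y\|$ for all $t\in\Rb$ and $y\in\Yf$. If $J^*$ is $p$-summing, then
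\[
\Big\|\essup_{\|z\|\le1}N(Jz)\Big\|_p\le c\,\pi_p(J^*).
\]
\end{lemma}
\begin{proof}
It suffices to estimate $\max_kN(Jz_k)$ for finitely many $z_k$ in the unit ball. By the Hahn--Banach theorem for operators with values in an order complete vector lattice \cite{KA}, there are linear operators $T_k\le N$ with $T_kJz_k=N(Jz_k)$. Partition $\Omega$ into events $A_k$ on which the maximum is attained at the index $k$, and put $T=\sum_k\1_{A_k}T_k$. Then $|Ty|\le N(y)$ for all $y$, and
\[
\max_k|TJz_k|=\max_kN(Jz_k).
\]
Let $\Hc$ be generated by a finite partition into events $D_i$ of positive probability. Define $y_i^*\in\Yf^*$ by $\langle y_i^*,y\rangle=P(D_i)^{1/p-1}\Eb[\1_{D_i}Ty]$. Then $\sum_i|\langle y_i^*,y\rangle|^p=\|\Eb[Ty|\Hc]\|_p^p\le c^p\|y\|^p$. Consequently,
\[
\Eb\max_k\big|\Eb[TJz_k|\Hc]\big|^p
=\sum_i\max_k|\langle J^*y_i^*,z_k\rangle|^p
\le\sum_i\|J^*y_i^*\|^p\le c^p\pi_p(J^*)^p .
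\]
The finitely many variables $TJz_k$ can be approximated in $\Lc_p$ by such conditional expectations, and the assertion follows.
\end{proof}

\begin{theorem}\label{t:summing}
Suppose $\Zf$ is a separable Banach space and $J:\Zf\to\Yf$ is linear and continuous. The following statements are equivalent.
\begin{itemize}
\item[\textup{(i)}] For every continuous local convex $F:\Xf\to\Lc_p$ with lifted integrand $f$, and for almost all $\omega$, the functions $z\mapsto f(y+Jz,\omega)$, $y\in\Yf$, are all continuous.
\item[\textup{(ii)}] For every subgradient $S$ of every such operator, there is a function $v:\Omega\to\Zf^*$ with $SJz=\langle v(\cdot),z\rangle$ a.s.\ for each $z\in\Zf$.
\item[\textup{(iii)}] Either $\Fc$ is atomic over $\Gc$, or $J^*$ is $p$-summing.
\end{itemize}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Let $s$ represent $S\in\partial F(x)$, as in Theorem~\ref{t:main}. For almost all $\omega$,
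\[
\langle s(\omega),Jz\rangle\le f(x(\omega)+Jz,\omega)-f(x(\omega),\omega)\quad\text{for all }z\in\Zf .
\]
Hence $v(\omega)=s(\omega)\circ J$ is continuous. We set $v=0$ on the exceptional set.

(iii)$\Rightarrow$(i). The atomic case follows from Theorem~\ref{t:continuous}. Suppose $J^*$ is $p$-summing. The operator $G(y)=\max\{F(y),F(-y)\}-F(0)$ is convex, even, and nonnegative, with $G(0)=0$. In analogy with the Amemiya norm of an Orlicz space, define
\[
N(y)=\essinf_{t>0}\ t\big(1+G(y/t)\big).
\]
A change of the variable $t$ shows that $N$ is absolutely homogeneous. It is subadditive, because
\[
(t+t')\,G\Big(\frac{y+y'}{t+t'}\Big)\le t\,G(y/t)+t'G(y'/t').
\]
Since $0\le N\le1+G$ and $F$ is continuous, $\|N(\cdot)\|_p$ is bounded near $0$. Lemma~\ref{l:maximal} therefore shows that $K=\essup_{\|z\|\le1}N(Jz)$ is finite a.s.

The essential infimum defining $N(y)$ is an infimum over countably many $t$. Where $t(1+G(y/t))<1$, we have $t<1$, and so $G(y)\le tG(y/t)<1$. Thus $F(y)\le F(0)+1$ a.s.\ on $\{N(y)<1\}$. As $N(Jz)\le K\|z\|$, Lemma~\ref{l:test} applies with $A_m=\{K\le m\}$.

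(ii)$\Rightarrow$(iii). Suppose (iii) fails. Removing a maximal disjoint family of relative atoms leaves an event $C$ of positive probability that contains no relative atom. By Maharam's lemma \cite[331B]{Fremlin}, every event $A\subseteq C$ contains an event $A'$ with $P[A'|\Gc]=\frac12P[A|\Gc]$. Repeated halving produces a random variable $U:C\to[0,1]$ which, under $P(\cdot\,|\,C)$, is uniformly distributed and independent of $\Gc$.

As $J^*$ is not $p$-summing, there are finite families $\{y_i^*\}$ such that $\sum_i|\langle y_i^*,y\rangle|^p\le\|y\|^p$ for all $y$, while $L=(\sum_i\|J^*y_i^*\|^p)^{1/p}$ is arbitrarily large. We may assume that all $J^*y_i^*\ne0$. Divide $[0,1]$ into intervals of lengths $\ell_i=\|J^*y_i^*\|^p/L^p$, and let $w$ equal $\ell_i^{-1/p}y_i^*$ on the $i$th interval. Then $\|J^*w(t)\|=L$ for all $t$. The local linear operator $S_wh=\1_C\langle w(U),h\rangle$ has norm at most $1$, since independence gives
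\[
\Eb|S_wh|^p=\Eb\Big[\1_C\sum_i|\langle y_i^*,h\rangle|^p\Big]\le\Eb\big[\|h(\cdot)\|^p\big]\le\|h\|_{\Xf}^p .
\]

We now choose inductively such step functions $w_n$, and finite subsets $E_n$ of the unit ball of $\Zf$. At step $n$, put $\varepsilon_n=2^{-n}/(1+\sum_{k<n}|E_k|)$. Take $w_n$ with $L$ so large that $\bar w_n=\sum_{k\le n}\varepsilon_kw_k$ satisfies $\|J^*\bar w_n(t)\|>n$ for all $t$. As $\bar w_n$ takes finitely many values, we can choose $E_n$ with
\[
\max_{z\in E_n}|\langle\bar w_n(t),Jz\rangle|>n\quad\text{for all }t\in[0,1].
\]
The operator $S=\sum_n\varepsilon_nS_{w_n}$ is linear, continuous, and local, and it is its own subgradient. The variables
\[
\Delta_n=\max_{z\in E_n}\Big|\sum_{k>n}\varepsilon_kS_{w_k}Jz\Big|
\]
satisfy $\|\Delta_n\|_p\le|E_n|\,\|J\|\sum_{k>n}\varepsilon_k\le2^{-n}\|J\|$. Hence $\Delta_n\to0$ a.s., and
\begin{equation}\label{unbounded}
\sup_n\max_{z\in E_n}|SJz|=+\infty\quad\text{a.s.\ on }C .
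\end{equation}
Under (ii), this countable supremum would be at most $\|v(\omega)\|<\infty$ for almost all $\omega$. Thus (ii) fails.
\end{proof}

Taking all directions, we see exactly when the space $\Yf^{\#}$ in Theorem~\ref{t:main} can be avoided.

\begin{corollary}\label{c:dichotomy}
Let $\Yf$ be any Banach space. Every continuous local convex operator $F:\Xf\to\Lc_p$ is generated by a continuous integrand if and only if $\Yf$ is finite-dimensional or $\Fc$ is atomic over $\Gc$. In all other cases, some such operator has a subgradient that admits no representation \eqref{representation} with values in $\Yf^*$.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorems~\ref{t:main} and \ref{t:continuous}, because finite convex functions on a finite-dimensional space are continuous. The identity of an infinite-dimensional Banach space is not $p$-summing, by the Dvoretzky--Rogers theorem \cite[Thm.~2.18]{DJT}. The construction leading to \eqref{unbounded} did not use separability, so it applies to the identity of $\Yf$. By \eqref{unbounded} and homogeneity, the resulting operator has neither a continuous integrand nor a $\Yf^*$-valued representation.
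\end{proof}

\section{Composition with a Risk Functional}\label{s:risk}

We return to the objective $\varphi=\varrho\circ F$. If $F$ is convex and continuous and $\varrho:\Lc_p\to\Rb$ is convex and nondecreasing, then $\varphi$ is subdifferentiable everywhere, and
\begin{equation}\label{chain}
\partial\varphi(x)=\big\{S^*\zeta:\ \zeta\in\partial\varrho(F(x)),\ S\in\partial F(x)\big\};
\end{equation}
see \cite[Thm.~1.9]{Levin85} and \cite[Thm.~1.2]{DR}. Combining this rule with our results extends \cite[Thms.~2.2 and 3.2]{DR}.

\begin{theorem}\label{t:risk}
Suppose $\Yf$ is a Banach space, $F:\Xf\to\Lc_p$ is convex, local, and continuous, with lifted integrand $f$, and $\varrho:\Lc_p\to\Rb$ is convex and nondecreasing. Then $g\in\partial\varphi(x)$ if and only if
\begin{equation}\label{risk}
\langle g,h\rangle=\Eb\big[\zeta\,\langle s,h\rangle\big],\qquad h\in\Xf,
\end{equation}
for some $\zeta\in\partial\varrho(F(x))$ and some measurable selector $s$ of $\partial f(x(\cdot),\cdot)$.

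Suppose further that $\Zf^*$ is separable and $J:\Zf\to\Yf$ has a $p$-summing adjoint. Then $v=s\circ J$ belongs to the Bochner space $\Lc_p(\Omega,\Fc,P;\Zf^*)$, and
\begin{equation}\label{conditional}
\langle g,Jk\rangle=\Eb\big\langle\Eb[\zeta v\,|\,\Gc],k\big\rangle,\qquad k\in\Lc_\infty(\Omega,\Gc,P;\Zf).
\end{equation}
\end{theorem}
\begin{proof}
Formula \eqref{risk} follows from \eqref{chain} and parts (b) and (c) of Theorem~\ref{t:main}.

Let $S$ be the subgradient defined by $s$. By Theorem~\ref{t:summing} and the first paragraph of its proof, $v(\omega)\in\Zf^*$ a.s. The function $v$ is weak$^*$ measurable, and hence strongly measurable, because $\Zf^*$ is separable. For a sequence $\{z_j\}$ dense in the unit ball of $\Zf$, we have $\|v(\cdot)\|=\sup_j|SJz_j|$. Lemma~\ref{l:maximal} with $N(y)=|Sy|$ gives $\|v\|_p\le\pi_p(J^*)\|S\|$. By H\"older's inequality, $\zeta v$ is Bochner integrable. Setting $h=Jk$ in \eqref{risk} and conditioning on $\Gc$, we obtain \eqref{conditional}.
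\end{proof}

When $\Gc$ is trivial and $\varrho=\Eb$, locality is automatic. Then \eqref{risk} is a form of Strassen's theorem \cite{Strassen} that holds, with the lifted integrand, for every continuous convex operator from any Banach space to $\Lc_1$.

Consider again the setting of \eqref{ito}, and let $J$ be the embedding of the Sobolev space $H^\alpha(0,1)$, $\alpha>0$, into $L_2(0,1)$. Its singular values are of order $n^{-\alpha}$. Between Hilbert spaces, the $2$-summing operators are the Hilbert--Schmidt operators \cite[Thm.~4.10]{DJT}. Hence $J^*$ is $2$-summing exactly when $\alpha>1/2$. For these $\alpha$, every subgradient of $F_2$, or of any other continuous local convex operator in this setting, is represented along $H^\alpha(0,1)$ by a square integrable random element of its dual, and \eqref{conditional} applies. The threshold cannot be lowered. Indeed, $F_1$ has no continuous integrand, so $\Fc$ is not atomic over $\Gc$, and Theorem~\ref{t:summing} excludes every $\alpha\le1/2$.

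\section*{Conclusions}

Theorem~\ref{t:main} shows that locality is necessary and sufficient for a convex operator into $\Lc_p$ to have an integrand whose pointwise subdifferentials describe all its subgradients. This holds for every Banach space and every information $\sigma$-algebra, without continuity assumptions. The main tool is a lifting compatible with the conditional expectation, which allows random decisions to be substituted into discontinuous integrands. Theorem~\ref{t:summing} and Corollary~\ref{c:dichotomy} determine when continuity of the integrands and of the selectors is guaranteed. As a consequence, the scenario-wise subdifferential formula for risk functionals extends to costs built from stochastic integrals.

\end{document}
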